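\documentclass[a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bR}{\bar R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
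\newtheorem{remark}[theorem]{Remark}

\title[Sharp bounds for randomized neural networks in high dimensions]{Sharp Approximation Theory for Randomized Neural Networks in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the approximation of $H^s(\R^d)$-functions, in the $H^m$-norm on a ball, by shallow tanh networks with uniformly distributed hidden weights. We prove upper and lower error bounds whose constants depend on neither $d$ nor $s$. For the worst-case error relative to that of the zero network, we find that subexponential width suffices if and only if $s\to\infty$. Width polynomial in the dimension and in the inverse accuracy suffices if and only if $s\ge d/2-d^{1-\gamma}$ for some $\gamma>0$. With small hidden weights, the networks come arbitrarily close to the best dimension-independent rate of any linear trial space. This rate is $\gamma/2$ for $s=d/2-d^{1-\gamma}$ and $\min\{\theta,1\}$ for $s=\theta d$ with $\theta>1/2$.
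\end{abstract}

\maketitle

\section{Introduction}

A trial space for a high-dimensional partial differential equation (PDE) is useful only if its size grows moderately with the number of variables $d$. \emph{Randomized neural networks} (RaNNs) are attractive candidates. Their hidden layer is sampled once and only the output weights are fitted, so that a linear PDE leads to a linear least-squares problem \cite{DS}. Since the PDE residual contains derivatives, the relevant approximation errors are measured in Sobolev norms.

Building on work of Gonon \cite{Gonon}, De Ryck, Mishra, Shang and Wang \cite[Theorem 3.9]{DMSW} studied tanh RaNNs of width $N$ with uniformly distributed weights. For $s\ge(d+9)/2$ they bound the expected $H^1$- and $H^2$-errors on a ball, equipped with its uniform probability measure, by $Cd^2N^{-\alpha}\|u\|_{H^s(\R^d)}$. Their exponents $\alpha$ stay below $1/4$ and $1/10$, respectively, and are of order $1/d$ at the lowest admissible regularity.

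Better exponents are known from two lines of work. The first gives the Monte Carlo rate $1/2$ with heavy-tailed weights. Neufeld and Schmocker \cite{NS} obtain it under Barron-type conditions, and Mehmood and Gonon \cite{MG} for Sobolev functions with more than $d/2$ additional derivatives. Both identify cases in which the constant is polynomial in $d$, and \cite{MG} asks whether less smoothness suffices. The second line of work fixes the dimension. Fu and Wang \cite{FW} prove the bound $C(N/\log N)^{-(s-m)/d}$ in $H^m$ for sigmoidal features on a scale that depends on $N$. See also Ming and Yu \cite{MY} for Fourier features and Li, Mao and Xu \cite{LMX} for analytic activations. The exponent $(s-m)/d$ is optimal, but the dependence of $C$ on $d$ and $s$ is not controlled.

There is also a question of normalization. We will see that for $s\ge m+d/2$ the \emph{zero} network has $H^m$-error at most $C^dd^{-d/4}\|u\|_{H^s(\R^d)}$. A bound $d^CN^{-\alpha}\|u\|_{H^s(\R^d)}$ therefore says nothing until $N$ is superexponential in $d$. To decide whether RaNNs avoid the curse of dimensionality, we compare their worst-case error with that of the zero network. This is the normalized error criterion of \cite{NW}, and we call the quotient the \emph{relative error}.

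We prove the following for every order $m\in\N_0$, every $d\ge2$ and every real $s\ge m+1$.
\begin{itemize}
\item Theorem \ref{thm:main} bounds the error of RaNNs in terms of explicit numbers $\Lambda_k$, with constants independent of $d$, $s$ and $N$. It also shows that these numbers are lower bounds for all linear trial spaces. For small hidden weights, the sufficient and the necessary width for the error $\Lambda_k$ differ only by a logarithm and a polynomial in $d$ and $s$.
\item Corollary \ref{cor:abs} treats the setting of \cite{DMSW}, with the same distribution and any fixed weight radius. For $s\ge m+d/2$ and bounded $s/d$, the expected error is at most
\[
Cd^{-d/5}\,(N/\log N)^{-(s-m)/d}\,\|u\|_{H^s(\R^d)},
\]
with $C$ independent of $d$. The exponent is always at least $1/2$.
\item Theorem \ref{thm:curse} determines how much smoothness $s=s_d$ is needed for relative error $\eps$, again for any fixed weight radius. Width $e^{o(d)}$ suffices exactly when $s_d\to\infty$. Width $d^{C(\eps)}$ suffices exactly when $\liminf s_d/d>0$. Width $(d/\eps)^C$ suffices exactly when $s_d\ge d/2-d^{1-\gamma}$ for some $\gamma>0$.
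\item The same theorem identifies the supremum of all $\alpha$ for which the relative error can be $d^CN^{-\alpha}$. It is $\gamma/2$ for $s_d=d/2-d^{1-\gamma}$ with $0<\gamma\le1$, and $\min\{\theta,1\}$ for $s_d=\theta d$ with $\theta>1/2$. RaNNs with small weights attain every smaller rate. Thus dimension-independent rates persist below $s=d/2$, and they can exceed the Monte Carlo rate.
\end{itemize}

The closest earlier result that is joint in dimension and accuracy is due to Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis \cite{HSSV}. They determine the width of random ReLU networks for $L^2$-approximation of Lipschitz and periodic Sobolev functions on the cube, up to constant factors in the exponent. Ghorbani et al.\ \cite{GMMM} showed that, as $d\to\infty$, polynomially many random features behave like polynomials of fixed degree. Dimension-explicit approximation numbers for other Sobolev-type norms appear in \cite{KMU,CW}, and the idea of letting smoothness grow to gain tractability in \cite{PW}. Our proof passes through polynomials, as in \cite{Mhaskar,Petrushev}. Its probabilistic step combines the leverage score argument of Bach \cite{Bach} with the reweighting idea of Cohen et al.\ \cite{CLMMPS}.

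\section{Preliminaries}

We introduce the networks (Section \ref{sec:rann}) and the error measure (Section \ref{sec:err}), and then collect facts on polynomials (Section \ref{sec:poly}) and two standard tools (Section \ref{sec:tools}).

Throughout, $m\in\N_0$ and $M\ge1$ are fixed, $d\ge2$, and
\[
t:=s-m\ge1 .
\]
Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $m$ and $M$. We write $B_r^d$ for the centered Euclidean ball of radius $r$, and $\Sp$ for the unit sphere with its uniform probability measure $d\omega$.

\subsection{Randomized neural networks}\label{sec:rann}

We consider networks
\begin{equation}\label{eq:rann}
U_W^{A,B}(x)=W_0+\sum_{i=1}^NW_i\tanh(A_i\cdot x+B_i).
\end{equation}
As $W$ varies, they form a random linear space $V_N$ of dimension at most $N+1$.

\begin{assumption}\label{ass}
All $A_i$ and $B_i$ are independent. The $A_i$ are uniform on $B_R^d$ for some $R>0$, and the $B_i$ are uniform on a bounded interval $I\supset[-1,1]$.
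\end{assumption}

This assumption is in force from now on. The distribution in \cite{DMSW} is the case $R\ge1$, $I=[-3M\sqrt dR-1,2]$.

\subsection{Sobolev norms and worst-case errors}\label{sec:err}

Let $\mu$ be the uniform probability measure on $B_M^d$ and let $\cH=H^m_\mu(B_M^d)$. With the unitary Fourier transform and the Frobenius norm of tensors, we set
\[
\|u\|_{H^s}^2=\int_{\R^d}(1+|\xi|^2)^s|\hat u(\xi)|^2d\xi,\qquad
\|u\|_\cH^2=\sum_{i=0}^m\int|\nabla^iu|^2d\mu .
\]
Summing over multi-indices instead changes $\|u\|_\cH$ by a factor of at most $\sqrt{m!}$. For a finite-dimensional space $V\subset\cH$ we define
\[
\cE(V)=\sup_{\|u\|_{H^s}\le1}\dist_\cH(u,V),\qquad \cE_0=\cE(\{0\}).
\]
Always $\cE(V)\le\cE_0$. The minimum-norm least-squares weights $W$ in $\cH$ are linear in $u$ and measurable in $(A,B)$, and they satisfy
\[
\|u-U_W^{A,B}\|_\cH\le\cE(V_N)\|u\|_{H^s}\qquad\text{for all }u\in H^s(\R^d).
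\]
Complexifying $V$ does not change $\cE(V)$, so we use complex scalars when convenient.

The substitution $x\mapsto Mx$ moves the problem to the unit ball. It changes the norm of $\cH$ by a factor of at most $M^m$, replaces $R$ by $\bR:=MR$, and turns $\|u\|_{H^s}^2$ into $M^{d-2s}\int(M^2+|\xi|^2)^s|\hat u|^2d\xi$. Section \ref{sec:poly} and the proofs of Propositions \ref{prop:width} and \ref{prop:random} use these coordinates.

\subsection{Polynomials on the ball}\label{sec:poly}

Let $\Pi_k$ be the polynomials of degree at most $k$, with $\Pi_{-1}=\{0\}$. Let $\cV_k$ be the $L^2_\mu$-orthogonal complement of $\Pi_{k-1}$ in $\Pi_k$, and let $P_k$ be the $L^2_\mu$-projection onto $\cV_k$. We put
\[
n_k=\dim\Pi_k=\binom{d+k}{k},\qquad D_k=\dim\cV_k=\frac{d}{d+k}\,n_k,\qquad a_k=\frac d2+k .
\]
From $n_k=\prod_{i\le d}(1+k/i)=\prod_{i\le k}(1+d/i)$ and $(pk)!\le p^{pk}(k!)^p$ we get, for $x\ge1$ and $p\in\N$,
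\begin{equation}\label{eq:nk}
n_{k+1}\le(d+1)n_k,\quad n_k\ge\Big(1+\frac kd\Big)^d,\quad n_{\lfloor xk\rfloor}\le\min\{x^dn_k,n_k^x\},\quad n_{pk}\ge p^{-pk}n_k^p .
\end{equation}
We also need the moments
\begin{equation}\label{eq:mom}
\|x_1^k\|_{L^2_\mu}^2=\prod_{i=1}^k\frac{2i-1}{d+2i}\le\frac{2^k}{n_k}.
\end{equation}

The next facts are classical; see \cite{Petrushev} and \cite[Section 5.2]{DX}. Let $\cY_j\subset L^2(\Sp)$ consist of the restrictions of homogeneous polynomials of degree $j$. Then $\dim\cY_j=D_j$ and $\cY_j\subset\cY_{j+2}$. Let $\psi_a=\sqrt{2a}\,J_a$, where $J_a$ is the Bessel function. Functions $f\in L^2(B_1^d)$, extended by zero, correspond bijectively to square-summable sequences $Y_j\in\cY_j$ through
\begin{equation}\label{eq:FB}
\hat f(\rho\omega)=\frac{\rho^{-d/2}}{|\Sp|^{1/2}}\sum_{j\ge0}\psi_{a_j}(\rho)Y_j(\omega),\qquad \int|f|^2dx=\sum_{j\ge0}\|Y_j\|_{L^2(\Sp)}^2 .
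\end{equation}
Here $|\Sp|$ is the surface area, and the $j$-th term is the transform of $P_jf$. Indeed, $\cV_j$ is spanned by the products of $P_n^{(0,\nu)}(2|x|^2-1)$ with solid harmonics of degree $l=j-2n$, where $\nu=l+d/2-1$, and
\[
\int_0^1r^{\nu+1}P_n^{(0,\nu)}(2r^2-1)J_\nu(\rho r)\,dr=(-1)^nJ_{\nu+2n+1}(\rho)/\rho .
\]

Let $U_j$ be the Gegenbauer polynomial $C_j^{d/2}$, scaled so that $U_{j,\omega}(x):=U_j(\omega\cdot x)$ has norm one in $L^2_\mu$. Then $U_{j,\omega}\in\cV_j$. By Gegenbauer's plane wave expansion, $Y_j(\omega)$ in \eqref{eq:FB} is a fixed nonzero multiple of $\int fU_{j,\omega}\,d\mu$. Moreover,
\begin{equation}\label{eq:frame}
\|p\|_{L^2_\mu}^2=D_j\int_\Sp\Big|\int pU_{j,\omega}\,d\mu\Big|^2d\omega\quad(p\in\cV_j),\qquad
\max_{[-1,1]}U_j^2=\Big(1+\frac{2j}d\Big)D_j\le2n_j .
\end{equation}
The first identity follows from \eqref{eq:FB}, its constant being determined by taking traces.

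\subsection{Concentration and propagation of smallness}\label{sec:tools}

The first tool is Bernstein's inequality with intrinsic dimension (\cite{Minsker}, \cite[Theorem 7.7.1]{Tropp}). It is applied to the operators $S-X_i$ below, whose variance is dominated by $\nu S$.

\begin{lemma}\label{lem:conc}
Let $\nu\ge2$ and $\delta\in(0,1)$. Let $X_1,\dots,X_N$ be iid positive semidefinite operators on a separable Hilbert space with $\|X_i\|\le\nu$, such that $S=\E X_1$ satisfies $\|S\|\le1$ and $\tr S\le\nu$. If $N\ge C\nu\log(\nu/\delta)$, where $C$ is an absolute constant, then $\frac1N\sum_iX_i\succeq S-\frac12\mathrm{Id}$ with probability at least $1-\delta$.
\end{lemma}

By the inequalities of Remez and Bernstein, a polynomial $g$ of degree at most $J$ satisfies
\begin{equation}\label{eq:remez}
|g(y)|\le\big(8(2|y|+1)/|E|\big)^J\sup_E|g|\qquad(y\in\mathbb C)
\end{equation}
for every $E\subset[-1,1]$ of positive measure. The second tool is a well-known consequence; compare \cite{AE}.

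\begin{lemma}\label{lem:prop}
Let $\Omega\subset\mathbb C$ be a domain containing $[-1,1]$ and let $\cC\subset\Omega$ be compact. There are $C,\vartheta>0$, depending only on $\Omega$ and $\cC$, such that $\max_\cC|f|\le C(\sup_E|f|)^\vartheta$ whenever $f$ is holomorphic on $\Omega$ with $|f|\le1$, and $E\subset[-1,1]$ has $|E|\ge1/2$.
\end{lemma}

\begin{proof}
Divide $[-1,1]$ into intervals of length $2h$, so short that the discs of radius $96h$ about their midpoints lie in $\Omega$. The set $E$ fills at least a quarter of one interval. Apply \eqref{eq:remez} to the Taylor polynomial of degree $J$ at its midpoint. This gives $|f|\le48^J\sup_E|f|+2^{1-J}$ on the disc of radius $h$. Optimize over $J$ and use the three circles theorem along finitely many chains of discs covering $\cC$.
\end{proof}

Both \eqref{eq:remez} and Lemma \ref{lem:prop} extend to Hilbert space valued functions by testing against unit vectors.

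\section{Approximation results with dimension-independent constants}

We first find the best accuracy available to linear spaces (Section \ref{sec:width}). We then show that RaNNs reproduce polynomials (Section \ref{sec:random}) and deduce the main theorem (Section \ref{sec:main}).

\subsection{Best approximation by linear spaces}\label{sec:width}

Write $\Gamma_*(x)=\Gamma(\max\{x,1\})$. For $a\ge1$ let
\[
\Phi(a)=\begin{cases}
\Big(\dfrac at\Big)^m\dfrac{M^{2(a-t)}\,\Gamma_*(t-a)}{4^a\,\Gamma(a+1)\Gamma(t)},&a<t,\\[3mm]
\min\{1,at^{-3/2}\}\,\dfrac{\Gamma_*(a-t)}{\Gamma(a+t)},&a\ge t.
\end{cases}
\]
Our bounds are expressed through the numbers
\begin{equation}\label{eq:Lambda}
\Lambda_k=\Lambda_k(s,m):=M^s\,|B_M^d|^{-1/2}\,\Phi(d/2+k)^{1/2},\qquad k\in\N_0 .
\end{equation}
Their decay is governed by
\[
q(a)=\begin{cases}
\dfrac{M^2}{4(a+1)(t-a-1)},&a\le t-2,\\[3mm]
\dfrac{\max\{a-t,1\}}{a+t},&a>t-2.
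\end{cases}
\]
We abbreviate $q_j=q(a_j)$ and $r_j=(j+1)/(j+d+1)$, so that $\prod_{j<k}r_j=1/n_k$.

\begin{lemma}\label{lem:ratio}
It holds that $1/(3t^2)\le q\le M^2$, and $q(a)\le C/a$ for $a\le t+3$. For $a\ge1$ and $n\in\N_0$,
\begin{equation}\label{eq:ratio}
c\prod_{j<n}q(a+j)\le\frac{\Phi(a+n)}{\Phi(a)}\le C\min\Big\{1+\frac na,\,t\Big\}^{m+1}\prod_{j<n}q(a+j).
\end{equation}
If $a_j\ge t+1$, then $q_j\le e^{-2t/a_j}$. If in addition $t\ge d/2$, then $q_j\le r_j^{2t/d}$.
\end{lemma}

\begin{proof}
The first bounds follow from the definition. When $|a-t|$ is bounded in terms of $m$ and $M$, the duplication formula gives
\begin{equation}\label{eq:trans}
\Phi(a)\asymp\frac{t^{-1/2}}{\Gamma(a+t)}\asymp\frac{a^{1+a-t}}{4^a\Gamma(a+1)^2}.
\end{equation}
Write $\Phi=\chi\Psi$, where $\chi(a)=(a/t)^m$ for $a<t$ and $\chi(a)=\min\{\sqrt t,a/t\}$ otherwise. Then $1\le\chi(a+n)/\chi(a)\le\min\{1+n/a,t\}^{m+1}$. Also $\Psi(a+1)/\Psi(a)=q(a)$ unless $t-2<a<t+1$. This exception concerns at most three factors, and for these both sides are $\asymp1/t$ by \eqref{eq:trans}. This proves \eqref{eq:ratio}.

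For $a_j\ge t+1$ we have $-\log q_j=2\artanh(t/a_j)$, while $-\log r_j=2\artanh(d/(2a_j+2))$. The last two claims follow from the convexity of $\artanh$ on $[0,1)$.
\end{proof}

The expansion \eqref{eq:FB} will reduce our problem to a quadratic form in one variable. The functions $\psi_{a+2i}$, $i\in\N_0$, are orthonormal in $L^2((0,\infty),d\rho/\rho)$. Let $\cJ_a$ be their closed span, and set
\[
\cQ(g)=\int_0^\infty\frac{\rho^{2m}}{(M^2+\rho^2)^s}|g(\rho)|^2\frac{d\rho}\rho,\qquad
\cQ_\tau(g)=\int_0^\infty\rho^{-2\tau}|g(\rho)|^2\frac{d\rho}\rho .
\]
The weight of $\cQ$ equals $\rho^{-2t}(1+M^2/\rho^2)^{-s}$. Closely related extremal problems with pure power weights are studied in \cite{Carneiro}.

\begin{lemma}\label{lem:1d}
Let $a\ge1$. Then $\cQ(g)\le C\Phi(a)\|g\|^2$ for all $g\in\cJ_a$. Moreover, $\cQ(g)\ge c\Phi(a)\|g\|^2$ on a subspace of $\cJ_a$ of dimension at least $\max\{1,cat^{-3/2}\}$.
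\end{lemma}

\begin{proof}
\textbf{Step 1: power weights.}
Let $1/2\le\tau<a$ and $G_\tau(a)=\Gamma(a-\tau)/\Gamma(a+\tau)$. By the Weber--Schafheitlin integral \cite[(10.22.57)]{DLMF}, the matrix of $\cQ_\tau$ in the basis $(\psi_{a+2i})_i$ has entries
\begin{equation}\label{eq:WS}
\frac{\sqrt{(a+2i)(a+2l)}}{a+i+l+\tau}\,\beta_{i-l}\,G_\tau(a+i+l),\qquad
\beta_n=\frac{4^{-\tau}\,\Gamma(2\tau+1)}{\Gamma(\tau+1+n)\Gamma(\tau+1-n)} .
\end{equation}
The first factor is at most one. The $\beta_n$ are the Fourier coefficients of $|\cos(\varphi/2)|^{2\tau}$, so $|\beta_n|\le\beta_0\asymp\tau^{-1/2}$. Furthermore $\sum_n|\beta_n|\le2$. To see this, write $|\cos|^{2\tau}=(\cos^2)^{\lfloor\tau\rfloor}(1-\sin^2)^{\tau-\lfloor\tau\rfloor}$. Both $\cos^2(\varphi/2)$ and $\sin^2(\varphi/2)$ have norm one in the Wiener algebra, and the coefficients of the binomial series have absolute sum at most $2$.

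We have $G_\tau(a+1)/G_\tau(a)=(a-\tau)/(a+\tau)<1$. For $\tau\ge1$, telescoping gives $\sum_{n\ge0}G_\tau(a+n)=\frac{a+\tau-1}{2\tau-1}G_\tau(a)$. The absolute row sums of \eqref{eq:WS} are thus bounded both by $2G_\tau(a)$ and by $Ca\tau^{-3/2}G_\tau(a)$. Schur's test yields
\begin{equation}\label{eq:schur}
\cQ_\tau(g)\le C\min\{1,a\tau^{-3/2}\}G_\tau(a)\|g\|^2\qquad(g\in\cJ_a,\ 1\le\tau<a).
\end{equation}

\textbf{Step 2: the range $a\ge t+2$.}
The upper bound follows from $\cQ\le\cQ_t$ and \eqref{eq:schur}. For the lower bound, note that
\begin{equation}\label{eq:slow}
G_t(a+n)\ge(1-2t/a)^nG_t(a)\ge e^{-8}G_t(a)\qquad\text{if }a\ge4t,\ 0\le n\le2a/t .
\end{equation}
Let $\ell=\lceil\frac14\min\{\sqrt t,a/t\}\rceil$ and $g_a=\ell^{-1/2}\sum_{i<\ell}\psi_{a+2i}$. For $\tau=t$ and $0\le n<\ell$,
\[
\frac{\beta_n}{\beta_0}=\prod_{i=1}^n\Big(1-\frac{2i-1}{t+i}\Big)\ge1-\frac{n^2}t\ge\frac12 .
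\]
If $\ell>1$, then $a>4t$ and \eqref{eq:slow} applies. Hence all entries \eqref{eq:WS} with $i,l<\ell$ are at least $ct^{-1/2}G_t(a)$, and
\[
\cQ_t(g_a)\ge c\,\ell\,t^{-1/2}G_t(a)\ge c\Phi(a).
\]
Since $G_{t+1}(a)\le G_t(a)/t$, the bound \eqref{eq:schur} gives $\cQ_{t+1}(g_a)\le C\Phi(a)/t$. Using $(1+M^2/\rho^2)^{-s}\ge e^{-sM^2/\rho^2}$, Jensen's inequality and $s\le(m+1)t$, we obtain
\[
\cQ(g_a)\ge\cQ_t(g_a)\exp\big(-sM^2\cQ_{t+1}(g_a)/\cQ_t(g_a)\big)\ge c\Phi(a).
\]

This suffices unless $a\ge4t^{3/2}$. In that case $\ell=\lceil\sqrt t/4\rceil\le\sqrt t$. Put $H=\lfloor at^{-3/2}\rfloor$. The functions $g_{a+2\ell h}$, $0\le h<H$, are orthonormal in $\cJ_a$, and $\cQ\ge c\Phi(a)$ at each of them by \eqref{eq:slow}. On their span, $\cQ$ has trace at least $cH\Phi(a)$ and norm at most $C\Phi(a)$. A fixed fraction of its eigenvalues is therefore at least $c\Phi(a)/2$.

\textbf{Step 3: the range $a<t+2$.}
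We claim that $\cQ(\psi_a)\asymp\Phi(a)$. Write $J_a(\rho)=(\rho/2)^aj_a(\rho)/\Gamma(a+1)$. Poisson's integral gives $|j_a|\le1$ and $j_a\ge1-\rho^2/(4a+4)$. Hence
\begin{equation}\label{eq:ja}
1-\rho^2/(2a+2)\le j_a(\rho)^2\le1 .
\end{equation}

Suppose first that $t-a\ge(m+1)M^2+1$. The measure $\rho^{2(a+m)-1}(M^2+\rho^2)^{-s}d\rho$ has mass $\frac12M^{2(a-t)}\Gamma(a+m)\Gamma(t-a)/\Gamma(s)$. After normalization, the mean of $\rho^2$ is $M^2(a+m)/(t-a-1)\le a+1$. So \eqref{eq:ja} shows that
\[
\cQ(\psi_a)\asymp\frac{a\,M^{2(a-t)}\,\Gamma(a+m)\Gamma(t-a)}{4^a\,\Gamma(a+1)^2\,\Gamma(t+m)}\asymp\Phi(a).
\]

Otherwise $|a-t|\le C$. On $[\sqrt a/2,\sqrt a]$ we have $j_a^2\ge1/2$ and $(1+M^2/\rho^2)^{-s}\ge c$. Integrating over this interval and using \eqref{eq:trans} gives $\cQ(\psi_a)\ge c\Phi(a)$. For the converse, let $\tau=\min\{t,a-1/2\}$. The inequality $(1+x)^s\ge(sx/\kappa)^\kappa$ for $0<\kappa\le s$ shows that $(1+M^2/\rho^2)^{-s}\le C(\rho^2/t)^{t-\tau}$. By \eqref{eq:WS} and \eqref{eq:trans},
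\[
\cQ(\psi_a)\le Ct^{\tau-t}\cQ_\tau(\psi_a)\le\frac{Ct^{\tau-t-1/2}}{\Gamma(a+\tau)}\le C\Phi(a).
\]
This proves the claim. It also proves the lower bound of the lemma, as $at^{-3/2}\le3$ here.

For the upper bound, let $i_0$ be minimal with $a+2i_0\ge t+2$. The norm of a nonnegative form is at most the sum of the norms of its diagonal blocks. By the claim and Step 2, the norm of $\cQ$ on $\cJ_a$ is at most $C\sum_{i\le i_0}\Phi(a+2i)$. Lemma \ref{lem:ratio} gives $\Phi(b+1)\le C\Phi(b)/b$ for $1\le b\le t+3$, so this sum is at most $\Phi(a)\sum_nC^n/n!$.
\end{proof}

We can now compare polynomials with arbitrary linear spaces.

\begin{proposition}\label{prop:width}
For all $k\ge0$ it holds that $\cE(\Pi_{k+m-1})\le C\Lambda_k$. For $k\ge m$ and every subspace $V\subset\cH$,
\begin{equation}\label{eq:lower}
\dim V<\max\{D_{k-m},\ c\,d\,s^{-3/2}n_{k-m}\}\quad\Longrightarrow\quad\cE(V)\ge c\Lambda_k .
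\end{equation}
Moreover,
\begin{equation}\label{eq:E0}
c\Lambda_m\le\cE_0\le C(1+s/d)^{m/2}\Lambda_0 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: duality.}
For $v\in\cH^*$ let $\|v\|_*=\sup\{|v(u)|:\|u\|_{H^s}\le1\}$. Then $\cE(V)$ is the supremum of $\|v\|_*$ over all $v$ in the unit ball of $\cH^*$ that vanish on $V$. For a tensor field $F\in L^2(B_1^d)$ of order $m$, put
\[
v_F(u)=|B_1^d|^{-1/2}\int_{B_1^d}\nabla^mu\cdot\overline F\,dx,\qquad\text{so that }\|v_F\|_{\cH^*}\le\|F\|_{L^2}.
\]
Let $Y_j$ be the tensor-valued coefficients of $F$ in \eqref{eq:FB} and let $y_j(\omega)=\omega^{\otimes m}\cdot Y_j(\omega)$. Plancherel's theorem in polar coordinates gives
\begin{equation}\label{eq:dual}
\|v_F\|_*^2=\frac{M^{2s}}{|B_M^d|}\int_\Sp\cQ\Big(\sum_jy_j(\omega)\psi_{a_j}\Big)d\omega .
\end{equation}

\textbf{Step 2: upper bound.}
Let $v$ have norm one and vanish on $\Pi_{k+m-1}$. The Poincar\'e constant of the unit ball is at most $2/\pi$ in every dimension, by the Payne--Weinberger inequality. Since $v$ vanishes on $\Pi_{m-1}$, applying this $m$ times gives $|v(u)|\le C\|\nabla^mu\|_{L^2_\mu}$. Hence $v=v_F$ for some $F$ with $\|F\|_{L^2}\le C$.

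For $j<k$, the field $\omega^{\otimes m}U_{j,\omega}$ is the $m$-th derivative of a polynomial in $\Pi_{k+m-1}$. It is thus orthogonal to $F$, which means that $y_j=0$. Split the remaining sum in \eqref{eq:dual} by the parity of $j$. Its two parts lie in $\cJ_{a_k}$ and $\cJ_{a_k+1}$. We have $\Phi(a_k+1)\le C\Phi(a_k)$ and $\sum_j\|y_j\|^2\le\|F\|_{L^2}^2$, so Lemma \ref{lem:1d} yields $\|v\|_*\le C\Lambda_k$.

\textbf{Step 3: lower bound.}
Let $\cJ'\subset\cJ_{a_k}$ be the subspace from Lemma \ref{lem:1d}. For $h\in\cJ'\otimes\cY_{k-m}$ define $F$ by
\[
\hat F(\rho\omega)=|\Sp|^{-1/2}\rho^{-d/2}h(\rho,\omega)\,\omega^{\otimes m}.
\]
For $Y\in\cY_{k-m}$, the entries of $Y\omega^{\otimes m}$ lie in $\cY_{k+2i}$ for every $i\ge0$. So by \eqref{eq:FB}, $F$ is supported in the ball and $\|F\|_{L^2}=\|h\|$. By \eqref{eq:dual}, $\|v_F\|_*\ge c\Lambda_k\|h\|$. If $\dim V<D_{k-m}\dim\cJ'$, then some $h\ne0$ has $v_F|_V=0$. Since $a_kD_{k-m}\ge\frac d2n_{k-m}$, this proves \eqref{eq:lower}.

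\textbf{Step 4: the zero network.}
The left inequality in \eqref{eq:E0} is \eqref{eq:lower} with $k=m$. For the right one, apply Step 2 with order $0$, smoothness $t$ and $k=0$ to all derivatives of $u$ of order at most $m$. This gives $\cE_0\le C\Lambda_0(t,0)$, and $\Lambda_0(t,0)\le\max\{1,2t/d\}^{m/2}\Lambda_0(s,m)$ by definition.
\end{proof}

\subsection{Approximating polynomials with randomized neural networks}\label{sec:random}

For a degree $K$ and $\delta\in(0,1)$ we impose the condition
\begin{equation}\label{eq:N}
N\ge C_0\,|I|\,n_K\log(|I|\,n_K/\delta),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The key point of the next proof is that rotation invariance removes the direction of $A_i$ from the leverage scores. What remains is analytic continuation in the scalar bias, where the dimension plays no role.

\begin{proposition}\label{prop:random}
Let $K\ge m$ and assume \eqref{eq:N}. Let $\kappa_j$ be the supremum of $\dist_\cH(p,V_N)$ over all $p\in\cV_j$ with $\|p\|_{L^2_\mu}\le1$. With probability at least $1-\delta$, it holds for all $j\le K$ that
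\begin{align}
\kappa_j&\le C_R^{j+1}\,n_j\,(e^{-K}/n_K)^{\vartheta},\label{eq:anyR}\\
\kappa_j&\le C^{K+1}d^m\bR^{\,K+1-j}\qquad\text{if }\bR\le1/16.\label{eq:smallR}
\end{align}
Here $C_R$ and $\vartheta\in(0,1)$ depend only on $m$, $M$ and $R$.
\end{proposition}

\begin{proof}
Write a hidden weight as $r\omega$ with $0\le r\le\bR$ and $\omega\in\Sp$, and let $\phi_{\omega,r,b}(x)=\tanh(r\omega\cdot x+b)$. Let $\pi$ be the law of $(|A_1|,B_1)$ conditioned on $|B_1|\le1$. We will use that $|\nabla^i[f(\omega\cdot x)]|=|f^{(i)}(\omega\cdot x)|$.

\textbf{Step 1: the features are close to $\Pi_K$.}
For real $b$, the function $z\mapsto\tanh(rz+b)$ is holomorphic and bounded by $2$ on $|\operatorname{Im}z|\le1/\bR$. Truncating its Chebyshev series shows that
\begin{equation}\label{eq:T1}
T:=\sup_{\omega,r,b}\dist_\cH(\phi_{\omega,r,b},\Pi_K)\le C_Re^{-c_RK}.
\end{equation}
Its $n$-th Taylor coefficient is at most $2\bR^n$. So if $\bR\le1/16$, then \eqref{eq:nk} and \eqref{eq:mom} also give
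\begin{equation}\label{eq:T2}
T\le C\sum_{n>K}n^m\bR^n\|x_1^{K-m}\|_{L^2_\mu}\le(C\bR)^{K+1}d^mn_K^{-1/2}.
\end{equation}
We set $\lambda=T^2/n_K>0$.

\textbf{Step 2: reweighting.}
For a measurable function $w(r,b)\in[0,1]$ define
\[
\Sigma_w=\iint w\,\phi_{\omega,r,b}\otimes\phi_{\omega,r,b}\,d\omega\,d\pi,\qquad
\lev_w(r,b)=\|(\Sigma_w+\lambda)^{-1/2}\phi_{\omega,r,b}\|_\cH^2 .
\]
Rotations act unitarily on $\cH$ and commute with $\Sigma_w$, so $\lev_w$ does not depend on $\omega$. The eigenvalues of $\Sigma_w$ after the $n_K$ largest sum to at most $T^2$. Therefore
\begin{equation}\label{eq:trace}
\int w\lev_w\,d\pi=\tr\big(\Sigma_w(\Sigma_w+\lambda)^{-1}\big)\le n_K+T^2/\lambda=2n_K .
\end{equation}
The map $w\mapsto\min\{1,4n_K/\lev_w\}$ preserves the pointwise order. Its iterates starting from $1$ thus decrease, and by dominated convergence their limit $w$ is a fixed point. This $w$ satisfies $w\lev_w\le4n_K$, with equality where $w<1$. By \eqref{eq:trace}, $\pi(w=1)\ge1/2$. We write $\Sigma=\Sigma_w$.

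\textbf{Step 3: sampling.}
Let $\phi_i$ be the $i$-th random feature, let $\tilde\phi_i=(\Sigma+\lambda)^{-1/2}\phi_i$, and put
\[
X_i=\tfrac12|I|\,\mathbf 1_{\{|B_i|\le1\}}\,w(|A_i|,B_i)\,\tilde\phi_i\otimes\tilde\phi_i .
\]
Lemma \ref{lem:conc} applies with $\nu=2|I|n_K$ and $S=\Sigma(\Sigma+\lambda)^{-1}$. The rest of the proof is deterministic and takes place on the event given by that lemma.

Let $v\in\cH$ be any unit vector orthogonal to $V_N$, and let $z=(\Sigma+\lambda)^{1/2}v$. Then $X_iz=0$ for all $i$, so $\langle Sz,z\rangle\le\frac12\|z\|^2$. This says that $\langle\Sigma v,v\rangle\le\lambda$. In terms of the functions $F_r(b)\in L^2(\Sp)$ given by $F_r(b)(\omega)=\langle\phi_{\omega,r,b},v\rangle_\cH$, we have shown that $\int w\|F_r(b)\|^2d\pi\le\lambda$.

The set where $w=1$, $\|F_r(b)\|^2\le8\lambda$ and $r\ge\bR/8$ thus has $\pi$-measure at least $\frac12-\frac18-\frac18$. By Fubini's theorem there are $r\in[\bR/8,\bR]$ and $E\subset[-1,1]$ such that $F:=F_r$ satisfies
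\begin{equation}\label{eq:small}
\sup_{b\in E}\|F(b)\|\le\sqrt{8\lambda},\qquad|E|\ge1/2 .
\end{equation}

\textbf{Step 4: a contour integral in the bias.}
Let $Z=[-\bR,\bR]+i\pi/2$ and let $\cC$ be the positively oriented curve of points at distance one from $Z$. For $z\in[-1,1]$, the only pole of $b\mapsto\tanh(rz+b)$ inside $\cC$ is $i\pi/2-rz$, with residue one. Hence
\[
U_{j,\omega}=\frac1{2\pi i}\oint_\cC U_j\Big(\frac{i\pi/2-b}r\Big)\,\phi_{\omega,r,b}\,db .
\]
The argument of $U_j$ has modulus at most $8(1+1/\bR)$. We pair this identity with $v$, and use \eqref{eq:frame} as well as \eqref{eq:remez} on the whole interval. This gives
\begin{equation}\label{eq:contour}
\begin{split}
\sup_{p\in\cV_j,\ \|p\|_{L^2_\mu}\le1}|\langle p,v\rangle_\cH|
&=\Big(D_j\int_\Sp|\langle U_{j,\omega},v\rangle_\cH|^2d\omega\Big)^{1/2}\\
&\le C^{j+1}(1+\bR)(1+1/\bR)^j\,n_j\max_\cC\|F\| .
\end{split}
\end{equation}
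The supremum of the left-hand side over $v$ is $\kappa_j$. It remains to bound $F$ on $\cC$.

\textbf{Step 5: arbitrary radius.}
The function $F$ is holomorphic and bounded by $C_R$ on the domain
\[
\Omega=\{b:\ |\operatorname{Re}b|<\bR+2,\ -1<\operatorname{Im}b<\pi,\ \dist(b,Z)>1/2\},
\]
because there $r\omega\cdot x+b$ keeps distance at least $1/2$ from the poles of $\tanh$. Lemma \ref{lem:prop}, \eqref{eq:small} and \eqref{eq:T1} give $\max_\cC\|F\|\le C_R(e^{-K}/n_K)^\vartheta$ for a suitable $\vartheta$. This proves \eqref{eq:anyR}.

\textbf{Step 6: small radius.}
Let $\bR\le1/16$ and $y=\tanh b$. On $\cC$ we have $y=\coth\zeta$ with $1\le|\zeta|\le17/16$, so $|y|\le2$. For $|y|\le2$ the addition theorem gives
\[
\tanh(rz+b)=y+(1-y^2)\sum_{n\ge1}(-y)^{n-1}\tanh^n(rz),\qquad z\in[-1,1].
\]
By Cauchy's estimate on the circle of radius $|z|$ about $z$, the $i$-th derivative of $\tanh^n(rz)$ has modulus at most $i!\,(4\bR)^n|z|^{n-i}$. The terms with $n>2K+m$ therefore have total $\cH$-norm at most
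\[
C\sum_{n>2K+m}(8\bR)^n\|x_1^{2K}\|_{L^2_\mu}\le(C\bR)^{K+1}/n_K .
\]
Here we used \eqref{eq:mom} and $n_{2K}\ge4^{-K}n_K^2$. Up to this error, $F$ is a polynomial in $y$ of degree at most $2K+m+1$. The set $\tanh(E)$ has measure at least $1/5$. So \eqref{eq:remez}, \eqref{eq:small} and \eqref{eq:T2} give
\[
\max_\cC\|F\|\le(C\bR)^{K+1}d^m/n_K .
\]
Inserting this into \eqref{eq:contour} and using $n_j\le n_K$ proves \eqref{eq:smallR}.
\end{proof}

\subsection{Approximating Sobolev functions in every dimension}\label{sec:main}

The two propositions combine to give our main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $d\ge2$, $s\ge m+1$, $k\ge m+1$ and $\delta\in(0,1)$, and let $\Lambda_k$ be given by \eqref{eq:Lambda}. There are $c,C>0$, depending only on $m$ and $M$, with the following properties.
\begin{enumerate}[(a)]
\item For every $R>0$ and $\bar\alpha\ge1$ there is an integer $L$, depending only on $m$, $M$, $R$ and $\bar\alpha$, such that \eqref{eq:N} with $K=Lk$ implies
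\[
\cE(V_N)\le C\Lambda_k+n_k^{-\bar\alpha}\cE_0\qquad\text{with probability at least }1-\delta .
\]
\item Let $\eta\in(0,1]$ and $MR\le\min\{c^{1/\eta},\,c(d+s)^{-3m-3}\}$. Then \eqref{eq:N} with $K=\lfloor(1+\eta)(k+m-1)\rfloor$ implies
\[
\cE(V_N)\le C\Lambda_k\qquad\text{with probability at least }1-\delta .
\]
\item Every space $V\subset\cH$ with $\dim V<\max\{D_{k-m},\,c\,d\,s^{-3/2}n_{k-m}\}$ has $\cE(V)\ge c\Lambda_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) is \eqref{eq:lower}. Let $\|u\|_{H^s}\le1$, let $k'=k+m-1$, and let $p$ be the $\cH$-orthogonal projection of $u$ onto $\Pi_{k'}$. By Proposition \ref{prop:width},
\begin{equation}\label{eq:split}
\dist_\cH(u,V_N)\le C\Lambda_k+\sum_{j\le k'}\kappa_j\|P_jp\|_{L^2_\mu}.
\end{equation}
We work on the event of Proposition \ref{prop:random}, which does not depend on $u$.

\textbf{Step 1: proof of (a).}
We have $\|P_jp\|_{L^2_\mu}\le\|u\|_\cH\le\cE_0$ and $k'\le2k$. Fix an integer $l\ge(\bar\alpha+2)/\vartheta$. For $L\ge l$, \eqref{eq:anyR} and \eqref{eq:nk} give, with a new constant $C_R$,
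\[
\sum_{j\le k'}\kappa_j\le C_R^k\,n_k^2\,e^{-\vartheta Lk}\,n_{lk}^{-\vartheta}\le\big(C_R\,l^le^{-\vartheta L}\big)^kn_k^{-\bar\alpha}.
\]
We choose $L$ so large that the bracket is at most one.

\textbf{Step 2: proof of (b).}
Proposition \ref{prop:width} with order $0$ gives $\|P_ju\|_{L^2_\mu}\le C\Lambda_j(s,0)$. Lemma \ref{lem:ratio} with order $0$ gives $\Lambda_j(s,0)\le C(2s)^{k+m-j}\Lambda_{k+m}(s,0)$ for $j\le k'$. Since $a_{k+m}-s=a_k-t$, the numbers $\Lambda_{k+m}(s,0)$ and $\Lambda_k(s,m)$ fall under the same case in the definition of $\Phi$. Comparing the formulas shows that $\Lambda_{k+m}(s,0)\le C\Lambda_k(s,m)$. Thus
\[
\|P_jp\|_{L^2_\mu}\le\|P_ju\|_{L^2_\mu}+\|u-p\|_\cH\le C(2s)^{k'+1-j}\Lambda_k .
\]
For $j\le k'$, the exponent $K+1-j$ is at least each of $\eta k'$, $1$ and $k'+1-j$, and hence at least their mean. Using \eqref{eq:smallR} and $K\le2k'$, we bound the sum in \eqref{eq:split} by
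\[
C\Lambda_k\,\big(C^2\bR^{\eta/3}\big)^{k'}\,\big(d^m\bR^{1/3}\big)\sum_{j\le k'}\big(2s\bR^{1/3}\big)^{k'+1-j}.
\]
The assumption on $\bR=MR$ makes each bracket at most $1/2$, provided that $c$ is small enough.
\end{proof}

\begin{remark}
Take $\eta=1/d$ in (b). Then the condition on $R$ does not involve $N$, and $n_K\le e\,n_{k+m-1}$. The widths in (b) and (c) then differ by a factor of at most $Cd^{2m}s^{3/2}|I|\log(|I|n_K/\delta)$, simultaneously for all $k$. For fixed $k$ one can take $\eta=1/(k+m)$, so that $K=k+m-1$ with a polynomially small radius. For $m=0$ and $I=[-1,1]$, the error is then of exact order $\Lambda_k$, with probability at least $1-1/d$, on the whole range $C_kd^{k-1}\log d\le N\le c_kd^k$.
\end{remark}

Part (a) gives the following strengthening of \cite[Theorem 3.9]{DMSW}.

\begin{corollary}\label{cor:abs}
Fix $R>0$ and $\bar\alpha\ge1$, and let $I=[-3M\sqrt dR-1,2]$. Let $s\ge m+d/2$ and $\alpha=\min\{(s-m)/d,\bar\alpha\}$. There is a constant $C$, depending only on $m$, $M$, $R$ and $\bar\alpha$, such that $\cE_0\le C^dd^{-d/4}$ and, for all $N\ge2$,
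\[
\E\Big[\sup_{\|u\|_{H^s}\le1}\min_W\|u-U_W^{A,B}\|_{H^m_\mu(B_M^d)}\Big]\le Cd^{-d/5}\Big(\frac{\log N}N\Big)^\alpha .
\]
\end{corollary}

\begin{proof}
Constants may now also depend on $R$ and $\bar\alpha$. For $t=d/2$ we have
\[
\Lambda_0^2\le M^{2m}\pi^{-d/2}\,\Gamma(d/2+1)/\Gamma(d)\le C^dd^{-d/2}.
\]
Lowering $s$ can only increase $\cE$, so \eqref{eq:E0} gives the bound on $\cE_0$. For the same reason we may assume that $t=\alpha d$.

Let $J=\lceil\bar\alpha d\rceil+m$. By Lemma \ref{lem:ratio}, $q_j\le r_j^{2\alpha}$ for $j\ge J$ and $q_j\le M^2$ for all $j$. Since $n_J\le2^{d+J}$, we obtain for $k\ge m$ that
\[
\Lambda_k\le Ct^{(m+1)/2}M^J(n_J/n_k)^\alpha\Lambda_m\le C^dn_k^{-\alpha}\cE_0 .
\]
Set $\delta=N^{-\bar\alpha}$. Let $k$ be the largest integer above $m$ for which \eqref{eq:N} holds with $K=Lk$, and let $k=m$ if there is none. Then
\[
\E\,\cE(V_N)\le(C^dn_k^{-\alpha}+\delta)\,\cE_0 .
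\]
This follows from Theorem \ref{thm:main}(a) if $k>m$, and from $\cE(V_N)\le\cE_0$ if $k=m$. The failure of \eqref{eq:N} at $k+1$ gives $N/\log N\le C|I|n_{L(k+1)}\le C^dn_k$. We conclude by noting that $C^dd^{-d/4}\le C'd^{-d/5}$.
\end{proof}

\section{The curse of dimensionality}

We now let $s=s_d\ge m+1$ vary with the dimension, and we assume that $|I|$ grows at most polynomially in $d$. Define
\[
N(\eps,d)=\min\{N:\ \E\,\cE(V_N)\le\eps\,\cE_0\},\qquad\eps\in(0,1).
\]
This quantity does not change if either norm is multiplied by a factor depending on $d$. We call $\alpha>0$ a \emph{dimension-independent rate} if there is a constant $C$ such that $N(\eps,d)\le d^C\eps^{-1/\alpha}$ for all large $d$ and all $\eps\in(0,1)$.

\begin{theorem}\label{thm:curse}
For every fixed $R>0$ the following hold.
\begin{enumerate}[(i)]
\item $\log N(\eps,d)=o(d)$ for every $\eps$ if and only if $s_d\to\infty$.
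\item $N(\eps,d)$ is polynomially bounded in $d$ for every $\eps$ if and only if $\liminf s_d/d>0$.
\item A dimension-independent rate exists if and only if there is $\gamma>0$ with $s_d\ge d/2-d^{1-\gamma}$ for all large $d$.
\end{enumerate}
If instead $0<MR\le(d+s_d)^{-3m-4}$, then the supremum of all dimension-independent rates is
\begin{equation}\label{eq:rates}
\alpha^*=\begin{cases}
\gamma/2,&\text{if }s_d=d/2-d^{1-\gamma}+O(1)\text{ with }0<\gamma\le1,\\
\min\{\theta,1\},&\text{if }s_d=\theta d+O(1)\text{ with }\theta>1/2 .
\end{cases}
\end{equation}
The conditions in (i)--(iii) remain necessary, and no rate above $\alpha^*$ is possible, when $V_N$ is replaced by any deterministic or random space of dimension at most $N+1$.
\end{theorem}

\begin{proof}
In this proof $d$ is large. Constants may depend on all fixed data, but not on $d$ or $\eps$.

\textbf{Step 1: reduction to $\Lambda_k$.}
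Apply Theorem \ref{thm:main} with $\bar\alpha=1$ and $\delta=1/n_k$. By \eqref{eq:nk} and \eqref{eq:E0}, for $k>m$,
\begin{equation}\label{eq:up}
C\frac{\Lambda_k}{\Lambda_m}+\frac2{n_k}\le\eps\quad\Longrightarrow\quad N(\eps,d)\le d^Cn_k^{\,p}.
\end{equation}
Here $p=2L$ for fixed $R$. For $MR\le(d+s_d)^{-3m-4}$, part (b) applies with any fixed $\eta$, so any fixed $p>1$ is allowed.

Conversely, suppose that $s_d=O(d)$, possibly along a subsequence. Then Theorem \ref{thm:main}(c), \eqref{eq:ratio} and \eqref{eq:E0} give
\begin{equation}\label{eq:low}
\eps^2<c\prod_{j<k}q_j\quad\Longrightarrow\quad N(\eps,d)+1\ge D_{k-m}\ge\frac{d^{k-m}}{(k-m)!}.
\end{equation}
This uses only that $\dim V_N\le N+1$.

\textbf{Step 2: proof of (i) and (ii).}
Suppose that $s_d\to\infty$ and let $t'=\min\{t,d/2\}$. Lemma \ref{lem:ratio} gives $q_j\le e^{-2t'/a_j}$ for all $j$, because $q_j\le C/d\le e^{-2}$ when $a_j<t+1$. Since $\sum_{m\le j<k}1/a_j\ge\log(a_k/a_m)$, we find
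\[
\Lambda_k/\Lambda_m\le C(a_m/a_k)^{t'-(m+1)/2}\le C(a_m/a_k)^{t'/2}.
\]
So \eqref{eq:up} eventually applies with $k=\lceil\zeta d\rceil$, for any fixed $\eps,\zeta>0$. As $\log n_k\le k\log(e(d+k)/k)$, letting $\zeta\to0$ shows that $\log N(\eps,d)=o(d)$. If $t'\ge cd$ and $k$ is fixed, then $\limsup_{d}\Lambda_k/\Lambda_m\le Ce^{-c(k-m)}$. A degree $k$ depending only on $\eps$ then suffices, and $N(\eps,d)\le d^C(d+1)^{pk}$.

If $s_d$ is bounded along a subsequence, then $q_j\ge1-C/d$ there. So \eqref{eq:low} applies with $k=d+m$ and a fixed $\eps$, which gives $N(\eps,d)+1\ge D_d\ge2^{d-1}$. If $s_d/d\to0$ along a subsequence, then $\prod_{j<k}q_j\to1$ for every $k$. For one fixed $\eps$, \eqref{eq:low} then excludes every polynomial bound.

\textbf{Step 3: attainable rates.}
Suppose that for some $\alpha\in(0,1)$,
\begin{equation}\label{eq:term}
q_j\le r_j^{2\alpha}\qquad\text{for all }j\ge0 .
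\end{equation}
By \eqref{eq:nk} we have $a_k/a_m\le2n_k^{1/d}$, so \eqref{eq:ratio} gives $\Lambda_k/\Lambda_m\le Cn_m^\alpha n_k^{-\alpha+(m+1)/(2d)}$. For any fixed $\alpha'\in(0,\alpha)$, the left-hand side of the hypothesis in \eqref{eq:up} is thus at most $d^Cn_k^{-\alpha'}$. Take the least $k>m$ for which this bound is at most $\eps$. Since $n_k\le(d+1)n_{k-1}$, it follows that $\alpha'/p$ is a dimension-independent rate. We verify \eqref{eq:term} in two cases.

First let $t\ge d/2-\zeta d$ with $\zeta=Cd^{-\gamma}$, and let $2\alpha<\gamma\le1$. If $a_j<t+1$, then $q_j\le C/d\le(d+1)^{-2\alpha}\le r_j^{2\alpha}$. Otherwise
\[
1-q_j=\frac{2t}{a_j+t}\ge(1-2\zeta)(1-r_j),\qquad\text{that is,}\quad q_j\le r_j+2\zeta(1-r_j).
\]
The inequality $r+2\zeta(1-r)\le r^{2\alpha}$ holds at $r=1/(d+1)$ and at $r=1$. By concavity it holds in between.

Next let $t=\theta d+O(1)$ with $\theta>1/2$, and let $\alpha<\min\{\theta,1\}$. If $j\le(\theta-\frac12)d/2$, then $q_j\le C/d^2\le r_j^{2\alpha}$. For the remaining $j$ with $a_j<t+1$, we have $q_j\le C/d$ and $r_j\ge c$. For $a_j\ge t+1$, Lemma \ref{lem:ratio} gives $q_j\le r_j^{2t/d}\le r_j^{2\alpha}$.

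This proves sufficiency in (iii). It also proves that small radii attain every rate below $\alpha^*$.

\textbf{Step 4: unattainable rates.}
Let $\alpha$ be a dimension-independent rate. Suppose that along a subsequence $s_d=O(d)$ and $q_j\ge cd^{-2\beta}$ for all $j$. Apply \eqref{eq:low} with fixed $k$ and $\eps=c_kd^{-\beta k}$. Letting $d\to\infty$ gives $k-m\le C+\beta k/\alpha$, with $C$ independent of $k$. Letting $k\to\infty$ gives $\alpha\le\beta$.

In the first case of \eqref{eq:rates} we have $q_j\ge cd^{-\gamma}$, so $\alpha\le\gamma/2$. If the condition in (iii) fails, then for every $\gamma\in(0,1)$ there is a subsequence with $q_j\ge(d/2-t)/d\ge d^{-\gamma}$. Hence no positive rate exists.

In the second case of \eqref{eq:rates} we have $q_j\ge cd^{-2}$, so $\alpha\le1$. Finally, fix a large $d$ and let $k\to\infty$. Then $\Lambda_k$ has order $k^{-t}$ and $D_{k-m}$ has order $k^{d-1}$. Theorem \ref{thm:main}(c) forces $\alpha\le t/(d-1)$, and letting $d\to\infty$ gives $\alpha\le\theta$.
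\end{proof}

\begin{remark}
The lower bounds persist if the target is fixed before the features are drawn, as in \cite{DMSW}. By \eqref{eq:lower} and the singular value decomposition, there are $\cH$-orthonormal functions $u_1,\dots,u_D$, $D=D_{k-m}$, with $\|u_i\|_{H^s}\le C/\Lambda_k$. Every space $V$ satisfies $\sum_i\dist_\cH(u_i,V)\ge D-\dim V$. So for a random $V$ of dimension at most $D/2$, some $u_i$ has $\E\dist_\cH(u_i,V)\ge c\Lambda_k\|u_i\|_{H^s}$.
\end{remark}

\section{Conclusion}

For Sobolev functions on a ball, tanh networks with uniformly sampled hidden weights avoid the curse of dimensionality exactly when some linear trial space does. This holds in every $H^m$-norm and for every fixed weight radius. With small weights they also match the optimal dimension-independent rate. At the regularity $s=(d+9)/2$ of \cite{DMSW} this rate is $1/2$, and it reaches $1$ at $s=d$.

These results concern best approximation. We have not bounded the output weights, analyzed collocation errors, or tracked the dependence of the constants on $M$ and $R$. We also leave open whether the rates \eqref{eq:rates} can be reached with a radius $R$ that does not shrink with $d$.

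\end{document}
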